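\documentclass[12pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher and Freedman showed that the Kolmogorov--Arnold representation (KA) survives any countable collection of re-parameterizations of its hidden layer. They asked whether it survives continuous groups, and whether it survives diffeomorphisms applied after the summation. We show that in general it survives neither, at any width. For every continuous inner map on a cube of dimension at least two, almost every member of any analytic family that mixes the neurons destroys the representation. One circle of rotations is enough, and the outer functions cannot be chosen equi-continuous. From dimension three on, almost every rotation destroys even approximation. From dimension four on, at the classical width, one explicit polynomial automorphism applied after the summation defeats every choice of inner functions. The proofs connect KA with the theory of projections of fractal measures.
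\end{abstract}

\maketitle

\section{Introduction}

Hilbert's 13th problem expressed the expectation that functions of many variables cannot be assembled from functions of few. For continuous functions Kolmogorov and Arnold (KA) proved the opposite \cite{Arnold,Kolmogorov}: addition and functions of one variable suffice. Their formula was later read as a neural network (NN) with one hidden layer \cite{HN}. The first layer is fixed once and for all, and only the outer functions depend on the target.

Whether this says anything about real networks has been disputed for decades \cite{GP,Kurkova,KAN}. The usual objection is that the functions involved are irregular. Dzhenzher and Freedman \cite{DF} proposed a different test. An adversary applies a homeomorphism to the hidden layer. We are told which one, and we may change the outer functions, but not the first layer. They proved that one first layer can withstand any prescribed countable set of adversaries.

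They could not pass from a countable set to its closure, because they did not know whether the outer functions can be taken equi-continuous. They also left open the case of nonlinear adversaries acting after the hidden neurons have summed their inputs. One could hope that both difficulties come from the method, and that better inner functions or more neurons would remove them.

In this paper we show that neither difficulty can be removed. Our main theorem allows any number of neurons and \emph{any continuous first layer}, which may for instance be a deep network. If the adversary moves along an analytic curve that mixes the neurons, then it wins at almost every point of the curve. It may therefore stay as close to the identity as it likes, and choose its move at random without looking at the network.

The reason is as follows. A hidden layer that represents every function embeds the cube, so its image has Hausdorff dimension at least two. Each neuron projects this image to a line. KA requires that no signed measure nearly cancel in all of these projections at once. But typical projections of a set of dimension greater than one smooth out the measures on it, and then any rapidly oscillating measure cancels. Thus KA can work only in exceptional directions, in the sense of Marstrand's projection theorem.

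For an adversary acting after the summation there is a second idea. A nonlinear map can use one of the inputs as the parameter of such a curve. In this way a single adversary does the work of a continuum.

\section{Background and statements}\label{s:state}

Throughout, $I$ is the segment $[0,1]$ and $X$ is a compact metric space, the main case being $X=I^n$. We write $\dim X$ for the topological dimension, and $C(X)$ for the continuous real functions with the sup-norm. For a finite signed Borel measure $\mu$, its total variation is $\norm{\mu}$ and its image under a map $q$ is $q_*\mu$.

For a continuous map $\Psi\colon X\to\R^m$, let $S(\Psi)$ be the space of those $f\in C(X)$ that can be written as
\[
 f(x)=\sum_{j=1}^m g_j\bigl(\Psi_j(x)\bigr)
\]
with bounded Borel \emph{outer functions} $g_j\colon\R\to\R$. The map $\Psi$ is \emph{basic} if every $f\in C(X)$ has this form with continuous $g_j$. In that case $S(\Psi)=C(X)$. We allow a separate outer function for each neuron, which only strengthens negative results.

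KA says that for $m=2n+1$ there is a basic map of the form
\begin{equation}\label{eq:sum}
 \Phi(x_1,\dots,x_n)=\phi^1(x_1)+\dots+\phi^n(x_n),\qquad \phi^i\colon I\to\R^m \text{ continuous}.
\end{equation}
A homeomorphism $h$ of $\R^m$ may act \emph{before the summation}, giving $\sum_i h(\phi^i(x_i))$, or \emph{after the summation}, giving $h\circ\Phi$. For linear $h$ the two actions coincide. By \cite[Theorem~2.2]{DF}, given countably many homeomorphisms acting before the summation, one can choose the $\phi^i$ so that all the resulting maps are basic.

Let $T\subset\R$ be an open interval and $\Omega\subset\R^N$ an open set. Consider maps $h_t\colon\Omega\to\R^m$, $t\in T$, with coordinates $h_{t,j}$. We call the family \emph{mixing} if $h_t(z)$ is real analytic in $(t,z)$ and
\[
 \text{for each $j$ and each $z\in\Omega$, the gradients $\nabla h_{t,j}(z)$, $t\in T$, span $\R^N$.}
\]
That is, no direction is invisible to a neuron at all times. For re-parameterizations $N=m$.

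\begin{theorem}[proved in \S\ref{s:p1} below]\label{t:main}
Let $\dim X\geq2$, let $\Phi\colon X\to\Omega$ be continuous, and let $(h_t)$ be a mixing family. There are a set $\Theta\subset T$ of Hausdorff dimension at most $1-N^{-2}$ and a meagre set $\mathcal M\subset C(X)$ such that
\[
 S(h_t\circ\Phi)\subset\mathcal M\qquad\text{for every } t\in T\setminus\Theta .
\]
In particular, $h_t\circ\Phi$ is basic only for a set of $t$ of measure zero.
\end{theorem}

So a generic target fails for all $t\notin\Theta$ at once. Here are two mixing families.

\emph{A circle of rotations.} Consider the real-valued linear combinations $P(t)$ of the $m$ functions $\exp(2\pi\ii kt)$, where $k=-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2$. Identify $P$ with the vector $z_j=P(j/m)$, $1\leq j\leq m$. By the discrete Parseval identity, translation of $P$ by $t$ is a rotation $R_t\in SO(m)$. Its $j$-th coordinate is $P(t+j/m)$, which vanishes for all $t$ only if $z=0$. Hence $(R_t)$ is mixing. For odd $m$, the rotation $R_{1/m}$ merely permutes the neurons cyclically.

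\emph{A unipotent group.} Identify a polynomial $P$ of degree less than $m$ with the vector $z_j=\sum_{k\geq0}j^kP^{(k)}(0)$, $1\leq j\leq m$. This is an isomorphism, by the Vandermonde determinant. Translation of $P$ by $t$ is a linear map $U_t$ with coordinates
\begin{equation}\label{eq:U}
 (U_tz)_j=\sum_{k\geq0}j^kP^{(k)}(t)=\bigl((1-j\partial)^{-1}P\bigr)(t).
\end{equation}
This family is mixing too. The entries of $U_t$ are polynomials in $t$ with rational coefficients.

Since $R_t$ is linear, Theorems~2.1 and~2.2 of \cite{DF} fail for a compact one-dimensional group, for every $n\geq2$ and at every width. This gives a strong negative answer to \cite[Question~5.1]{DF}.

Mixing is the typical behaviour. The group $\exp(tY)$ is mixing exactly when the rows $e_j,e_jY,\dots,e_jY^{m-1}$ are independent for each $j$. This Zariski open condition holds for the generator of $R_t$, and hence for almost every matrix $Y$ and almost every skew-symmetric one. Some such hypothesis is needed, since the outer functions can undo any invertible diagonal matrix.

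\begin{corollary}[proved in \S\ref{s:p1} below]\label{c:main}
Let $\dim X\geq2$.

\textup{(a)} In the setting of Theorem~\ref{t:main}, let $f\notin\mathcal M$ and let $D\subset T$ be dense in some interval. If $f=\sum_jg_j^t\circ h_{t,j}\circ\Phi$ for all $t\in D$, then the family $\{g_j^t\}$ is not equi-continuous.

\textup{(b)} Let $G$ be a connected Lie subgroup of $GL_m(\R)$ such that the orbit of each coordinate functional spans the dual space; for example, let $G$ be irreducible. Then for every continuous $\Phi\colon X\to\R^m$, the set of $A\in G$ for which $A\Phi$ is basic has Haar measure zero.
\end{corollary}

Part (a) settles the equi-continuity question of \cite{DF}. For the rotations $R_t$ with rational $t$, their theorem provides outer functions, and for a generic target no choice of these is equi-continuous.

One might still hope to approximate $f$ by letting the outer functions grow. In dimension three this fails as well.

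\begin{theorem}[proved in \S\ref{s:p2} below]\label{t:dense}
Let $\dim X\geq3$ and let $\Phi\colon X\to\R^m$ be continuous. Then $S(A\Phi)$ is not dense in $C(X)$

\textup{(a)} for $A=U_t$ with almost every $t\in\R$;

\textup{(b)} for almost every $A\in SO(m)$, and for almost every $A\in GL_m(\R)$.
\end{theorem}

For $X=I^n$ this means that some monomial lies at a positive distance from everything the network can express.

Finally we turn to finitely many adversaries acting after the summation. Let $m\geq2$. For $1\leq k\leq m$, the \emph{twist} $\tau^k\colon\R^m\to\R^m$ keeps the coordinate $z_k$ and applies $U_{z_k}\in GL_{m-1}(\R)$ to the remaining coordinates. It is a volume-preserving polynomial automorphism with rational coefficients.

\begin{theorem}[proved in \S\ref{s:p3} below]\label{t:twist}
Let $n\geq4$ and let $\Phi\colon I^n\to\R^m$ be any map of the form \eqref{eq:sum}.

\textup{(a)} If $m=2n+1$, then $\tau^1\circ\Phi$ is not basic.

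\textup{(b)} For any $m\geq2$ there is $k$ such that $S(\tau^k\circ\Phi)\neq C(I^n)$. If $n\geq5$, there is $k$ such that $S(\tau^k\circ\Phi)$ is not dense.
\end{theorem}

Here the inner functions may be designed with full knowledge of the adversary. Before the summation the same twists are harmless, by \cite{DF}. Question~5.2 of \cite{DF} proposes countable and continuous families of $C^2$-diffeomorphisms acting after the summation. Theorems~\ref{t:twist} and~\ref{t:main} give counterexamples in these two classes.

\section{Proof of Theorem~\ref{t:main}}\label{s:p1}

The analytic input is a smoothing estimate of the kind proved by Gan, Guo and Wang \cite{GGW}, by Chen, Guo and Yang \cite{CGY}, and by Jeon and Oh \cite{JO}. We need it for nonlinear families and for fractal measures on the parameter, so we include a proof. It uses the iteration of Pramanik and Seeger \cite{PS}, and we claim no novelty for this method.

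We quote the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG}, in the standard form obtained from it by interpolation and H\"older's inequality. Let $l\geq1$, $p\geq l(l+1)$ and $\gamma(\theta)=(\theta,\theta^2,\dots,\theta^l)$. Split $[0,1]$ into $K$ equal intervals $J$. If the Fourier transform of $G_J\in L^p(\R^l)$ is supported within distance $K^{-l}$ of $\gamma(J)$, then for every $\varepsilon>0$
\begin{equation}\label{eq:bdg}
 \Bigl\lVert\sum_JG_J\Bigr\rVert_p^p\leq C_{l,p,\varepsilon}\,K^{p-1-l(l+1)/2+\varepsilon}\sum_J\norm{G_J}_p^p .
\end{equation}

Let $H(t,z)$ be a smooth real function defined near $(t_0,z_0)\in\R\times\R^d$, where $d\geq2$. Its \emph{jet} is
\[
 w(t,z)=(w_0,\dots,w_{d-1}),\qquad w_i=\partial_t^iH(t,z)/i!.
\]
Call $H$ \emph{nondegenerate} at $(t_0,z_0)$ if $w(t_0,\cdot)$ has invertible derivative at $z_0$. Assume this, and fix a compact interval $T_0$ around $t_0$ of length at most $1$ and a ball $B$ centred at $z_0$. We take them so small that the maps $w(t,\cdot)$, $t\in T_0$, are uniformly bi-Lipschitz diffeomorphisms on $3B$, with uniform bounds for each derivative of these maps and of their inverses.

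Put $p=d(d-1)$. For $0<s\leq1$, let $\mathcal F_s$ be the set of positive measures $\sigma$ on $T_0$ with $\sigma(J)\leq\abs{J}^s$ for all intervals $J$. Let $\kappa\in\{1,2\}$, and define $\pi_t\colon3B\to\R^\kappa$ by
\[
 \pi_t=H(t,\cdot)\quad\text{if }\kappa=1,\qquad
 \pi_t=\bigl(H(t,\cdot),\partial_tH(t,\cdot)\bigr)\quad\text{if }\kappa=2 .
\]
The case $\kappa=2$ is needed only in \S\ref{s:p2}.

\begin{lemma}\label{l:lp}
Let $a(t,z)$ be smooth and $\varepsilon>0$. Let $\lambda\geq1$ and $\sigma\in\mathcal F_s$. Let $f$ be a Borel function on $T_0\times\R^\kappa$ with $\abs f\leq1$, such that each $f(t,\cdot)$ is smooth with Fourier support in $\{\lambda/4\leq\abs\xi\leq\lambda\}$. Then the function
\[
 F(z)=\int a(t,z)\,f\bigl(t,\pi_t(z)\bigr)\,d\sigma(t)
\]
satisfies
\[
 \int_B\abs{F}^p\,dz\leq C\lambda^{(1-s)(p-1)-(d-\kappa)+\varepsilon},
\]
where $C$ does not depend on $\lambda$, $\sigma$ or $f$.
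\end{lemma}

\begin{proof}
Fix a large integer $M$. Put $K=\lceil\lambda^{1/M}\rceil$ and $L=K^d$. We may assume that $\lambda$ is large. Constants in $\lesssim$ may depend on $M$, but the terms $O(1)$ depend only on $d$. We regard $f(t,\cdot)$ as a function of two variables $(u_0,u_1)$, independent of $u_1$ if $\kappa=1$.

\emph{Step 1: narrow frequency bands.} In each frequency variable $\xi_r$, $r=0,1$, take a smooth partition of unity whose members have inverse Fourier transforms uniformly bounded in $L^1$. One member is supported in $[-2,2]$, and for it we put $\lambda_r=1$. The others are supported in bands $\abs{\xi_r-\lambda_r}\leq\abs{\lambda_r}/L$ with $\abs{\lambda_r}\geq1$. This splits $f$ into $\lesssim(L\log\lambda)^2\lesssim K^{O(1)}$ uniformly bounded pieces. We may assume that $f$ is one of them. Write $\abs{\lambda_r}=K^{b_r}$. Then
\begin{equation}\label{eq:b}
 b_0,b_1\geq0,\qquad \max(b_0,b_1)=M+O(1),\qquad b_1=0\ \text{ if }\kappa=1 .
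\end{equation}

\emph{Step 2: one subdivision.} For $0\leq k\leq M$, split $T_0$ into $K^k$ equal intervals, said to be of generation $k$, and put $B_k=(1+k/M)B$. Let $F_J$ be the part of the integral $F$ over an interval $J$.

Call an integer $l\geq1$ \emph{admissible} for $k<M$ if, for some $r\in\{0,1\}$ and $r'=1-r$,
\begin{equation}\label{eq:adm}
 r+l\leq d-1,\qquad k\geq d,\qquad b_r-lk\geq d+1,\qquad b_r+rk\geq b_{r'}+r'k+d .
\end{equation}
Let $l_k$ be the largest admissible $l$, or $0$ if there is none. We claim that for $J$ of generation $k$ and any fixed $D$,
\begin{equation}\label{eq:step}
 \int_{B_k}\abs{F_J}^p\lesssim K^{p-1-l_k(l_k+1)/2+1/M}\sum_{J'\subset J}\int_{B_{k+1}}\abs{F_{J'}}^p+K^{-D},
\end{equation}
where $J'$ runs over generation $k+1$. If $l_k=0$, this is H\"older's inequality. So let $l=l_k\geq1$, with $r$ as in \eqref{eq:adm}. Then $b_r>0$, so $\xi_r$ is confined to a narrow band.

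Write $J=[t_J,t_J+\delta]$, so that $\delta\approx K^{-k}$. The last three conditions in \eqref{eq:adm} give
\begin{equation}\label{eq:small}
 \delta\lesssim\frac1L,\qquad
 \frac1{\abs{\lambda_r}\delta^l}\lesssim\frac1{KL},\qquad
 \frac{\abs{\lambda_{r'}}\delta^{-r'}}{\abs{\lambda_r}\delta^{-r}}\lesssim\frac1L .
\end{equation}
Use $w=w(t_J,z)$ as coordinates. By Taylor's formula,
\[
 H(t_J+v,z)=\sum_{i<d}w_iv^i+v^dE(v,w),
\]
where $E$ has bounded derivatives. Starting from a base point $w^0$, we vary only $l$ of the coordinates:
\[
 w_{r+i}=w^0_{r+i}+\frac{i!}{(r+i)!}\,\frac{y_i}{\lambda_r\delta^i}\quad(1\leq i\leq l),\qquad y\in[-2L,2L]^l .
\]
By \eqref{eq:small} this box has diameter $\lesssim1/K$ in the $w$-coordinates. So if it meets the image of $B_k$, it lies in the image of $B_{k+1}$. We consider only such boxes.

Call a function of $y$ \emph{slow} if its derivatives of each order $i\geq1$ are $\lesssim L^{-i}$. For $t=t_J+\delta\theta$, Taylor's formula gives
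\[
 \lambda_r\,\partial_t^rH=y\cdot\gamma(\theta)+\text{slow},\qquad
 \lambda_{r'}\,\partial_t^{r'}H=\text{slow}.
\]
Indeed, in the first formula the remainder has first derivatives $\lesssim\delta^{d-r-l}\leq\delta$. In the second, the first derivatives are bounded by a constant times the last ratio in \eqref{eq:small}. In both, each further derivative gains a factor $\lesssim1/(KL)$.

By Bernstein's inequality, $\exp(-\ii\lambda_ru_r)f(t,u)$ has bounded derivatives of all orders as a function of $\lambda_ru_r/L$ and $\lambda_{r'}u_{r'}$. Both arguments are slow once we substitute $u=(H,\partial_tH)$, and so is $a$. Therefore
\[
 F_{J'}=\int_{J'}\exp\bigl(\ii\,y\cdot\gamma(\theta)\bigr)\,\beta_t(y/L)\,d\sigma(t),
\]
where the functions $\beta_t$ and their derivatives of each order are uniformly bounded.

Take a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ on $[-1,1]^l$ and supported in $(-2,2)^l$. Smoothly truncate the Fourier transform of $\chi\beta_t$ to the ball of radius $K$. This changes $\chi(y/L)F_{J'}$ in $L^p(\R^l)$ by $\lesssim K^{-D'}$, for any fixed $D'$. The new function has Fourier support within distance $K/L\leq K^{-l}$ of the arc of $\gamma$ corresponding to $J'$. Thus \eqref{eq:bdg} gives the analogue of \eqref{eq:step} with the integral on the left over $[-L,L]^l$ and those on the right over $[-2L,2L]^l$.

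For fixed values of the other $d-l$ coordinates, tile the slice by the smaller boxes and sum over those that meet the image of $B_k$. The larger boxes have bounded overlap. Integrating in the other coordinates and returning to $z$ proves \eqref{eq:step}.

\emph{Step 3: the total gain.} Put
\[
 \Gamma=\sum_{k<M}\frac{l_k(l_k+1)}2=\sum_{i\geq1}i\cdot\#\{k:l_k\geq i\},\qquad c=\max(0,b_0-b_1).
\]
With $r=0$, a number $i\leq d-1$ is admissible for at least $\min(c,b_0/i)-O(1)$ generations $k<c$. With $r=1$, a number $i\leq d-2$ is admissible for at least $(b_1/i-c)_+-O(1)$ generations $k>c$. Hence
\[
 \Gamma\geq\sum_{i=1}^{d-1}\min(ic,b_0)+\sum_{i=1}^{d-2}(b_1-ic)_+-O(1).
\]
If $c=0$, the two sums total $(d-2)b_1$. If $c>0$, then $b_1-ic=b_0-(i+1)c$. So term $i+1$ of the first sum and term $i$ of the second add up to $b_0$, and the total is $(d-2)b_0+c$. When $\kappa=1$ we have $c=b_0$. In all cases \eqref{eq:b} gives $\Gamma\geq(d-\kappa)M-O(1)$.

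In the last generation, $\sum_J\int_{2B}\abs{F_J}^p\lesssim\sum_J\sigma(J)^p\lesssim K^{-Ms(p-1)}$. Iterating \eqref{eq:step} with $D$ large, we obtain
\[
 \int_B\abs F^p\lesssim K^{M(1-s)(p-1)-(d-\kappa)M+O(1)} .
\]
Since $K^M\approx\lambda$, the lemma follows by taking $M$ large.
\end{proof}

Fix a real even Schwartz function $\psi$ on $\R^\kappa$ whose Fourier transform is $1$ for $\abs\xi\leq1/2$ and $0$ for $\abs\xi\geq1$. Put $\psi_\lambda(u)=\lambda^\kappa\psi(\lambda u)$. A positive measure is \emph{$\alpha$-Frostman} if every ball of radius $r$ has mass at most $r^\alpha$.

\begin{lemma}\label{l:smooth}
Let $\nu$ be an $\alpha$-Frostman measure on $\frac12B$, where $\alpha-\kappa>(1-s)(p-1)$. There are $C,\eta>0$ with the following property. For every $\sigma\in\mathcal F_s$, every $\Lambda\geq1$ and every real Borel function $\varphi$ with $\abs\varphi\leq1$, the measures $\mu_t=(\pi_t)_*(\varphi\nu)$ satisfy
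\[
 \int\norm{\mu_t-\psi_\Lambda*\mu_t}\,d\sigma(t)\leq C\Lambda^{-\eta}.
\]
Moreover, $\mu_t$ is absolutely continuous for $\sigma$-almost every $t$.
\end{lemma}

\begin{proof}
Let $F$ be as in Lemma~\ref{l:lp}, with $a=1$. The Sobolev inequality on cubes of side $\approx1/\lambda$ gives
\[
 \int\abs F^p\,d\nu\lesssim\lambda^{d-\alpha}\sum_{\abs\beta\leq d}\int_B\abs{\lambda^{-\abs\beta}\partial^\beta F}^p\,dz .
\]
By the chain rule and Bernstein's inequality, each $\lambda^{-\abs\beta}\partial^\beta F$ is a combination, with bounded coefficients, of functions covered by Lemma~\ref{l:lp}. Their amplitudes come from a fixed finite list. Hence $\int\abs F^pd\nu\lesssim\lambda^{(1-s)(p-1)+\kappa-\alpha+\varepsilon}$, and so $\int\abs F\,d\nu\lesssim\lambda^{-\eta}$ for some $\eta>0$.

Put $\Delta_\lambda=\psi_\lambda-\psi_{\lambda/2}$, and apply this to the uniformly bounded functions $f(t,\cdot)=\Delta_\lambda*\operatorname{sign}(\Delta_\lambda*\mu_t)$. We get
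\[
 \int\norm{\Delta_\lambda*\mu_t}_{L^1}\,d\sigma(t)=\int F\varphi\,d\nu\lesssim\lambda^{-\eta}.
\]
So for $\sigma$-almost every $t$ the sum of $\Delta_\lambda*\mu_t$ over $\lambda=2\Lambda,4\Lambda,\dots$ converges in $L^1$. As a distribution it equals $\mu_t-\psi_\Lambda*\mu_t$. Both claims follow.
\end{proof}

We use two classical facts. By Szpilrajn's theorem \cite[Chapter~VII]{HW}, a compact set $E\subset\R^N$ with $\dim E\geq k$ has positive $k$-dimensional Hausdorff measure. By Frostman's lemma \cite[Theorem~8.8]{Mattila}, a Borel set of positive $\alpha$-dimensional Hausdorff measure carries a nonzero $\alpha$-Frostman measure.

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\Phi(x)=\Phi(x')$ with $x\neq x'$, take $\Theta=\varnothing$ and $\mathcal M=\{f:f(x)=f(x')\}$. Otherwise identify $X$ with $\Phi(X)\subset\R^N$. Then $N\geq2$, and $X$ carries a nonzero $2$-Frostman measure. Fix a point $z_0$ in its support.

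For each $j$, the $N$ components of $t\mapsto\nabla h_{t,j}(z_0)$ are linearly independent analytic functions, so their Wronskian has isolated zeros. Thus for $t_0$ outside a countable set, all the functions $H(t,z)=h_{t,j}(z)$ are nondegenerate at $(t_0,z_0)$. Choose $T_0$ and $B$ that serve all $j$. Countably many such intervals cover all these $t_0$, so it suffices to construct $\Theta$ and $\mathcal M$ for one $T_0$.

Let $\nu\neq0$ be the restriction of the Frostman measure to $\frac12B$. It has no atoms, so there are Borel functions $\varphi_k$ with values $\pm1$ that are pairwise orthogonal in $L^2(\nu)$. The measures $\varphi_k\nu$ all have norm $\norm\nu$, and they tend weakly to zero. Put
\[
 \omega_k(t)=\sum_{j=1}^m\norm{(h_{t,j})_*(\varphi_k\nu)} .
\]
This function is lower semicontinuous. Let $s=1-N^{-2}$. We claim that
\begin{equation}\label{eq:cancel}
 \sup_{\sigma\in\mathcal F_s}\int\omega_k\,d\sigma\longrightarrow0\qquad(k\to\infty).
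\end{equation}

Since $(1-s)(p-1)<1$ for $d=N$, Lemma~\ref{l:smooth} applies with $\alpha=2$ and $\kappa=1$. It lets us replace each measure in $\omega_k$ by its convolution with $\psi_\Lambda$, at a cost $\lesssim\Lambda^{-\eta}$ that is uniform in $k$ and $\sigma$. This convolution is the function
\[
 u\longmapsto\int\psi_\Lambda\bigl(u-h_{t,j}(z)\bigr)\varphi_k(z)\,d\nu(z).
\]
For fixed $\Lambda$ and $u$ it tends to zero uniformly in $t\in T_0$, because the test functions form a compact subset of $C(X)$. It is also dominated by an integrable function of $u$ that does not depend on $t$ or $k$. So its $L^1$-norm tends to zero uniformly in $t$. Letting $\Lambda\to\infty$ proves \eqref{eq:cancel}.

Pass to a subsequence for which the supremum in \eqref{eq:cancel} is at most $8^{-k}$, and put
\begin{gather*}
 \Theta=\{t\in T_0:\omega_k(t)>4^{-k}\text{ for infinitely many }k\},\\
 \mathcal M=\Bigl\{f\in C(X):\ \sup_k4^k\Bigl\lvert\int f\varphi_k\,d\nu\Bigr\rvert<\infty\Bigr\}.
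\end{gather*}
By the Borel--Cantelli lemma, the Borel set $\Theta$ is null for every $\sigma\in\mathcal F_s$. By Frostman's lemma its Hausdorff dimension is at most $s$. The functionals that define $\mathcal M$ have norms $4^k\norm\nu\to\infty$, so $\mathcal M$ is meagre by the Banach--Steinhaus theorem.

Finally, if $f=\sum_jg_j\circ h_{t,j}$ on $X$ with bounded Borel $g_j$, then
\[
 \Bigl\lvert\int f\varphi_k\,d\nu\Bigr\rvert\leq\omega_k(t)\,\max_j\sup\abs{g_j}.
\]
For $t\in T_0\setminus\Theta$ this gives $f\in\mathcal M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
(a) Suppose that the family is equi-continuous. Choose $t_k\in D$ converging to some $t\in T\setminus\Theta$. By moving constants into the first outer function, we may assume that $g_j^{t_k}(0)=0$ for $j\geq2$. By equi-continuity these functions are uniformly bounded on each compact interval. The representation of $f$ at one point of $X$ then shows the same for $g_1^{t_k}$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. In the limit $f\in S(h_t\circ\Phi)\subset\mathcal M$, a contradiction.

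(b) Let $\mathcal B$ be the set in question. Fix a countable dense subset of the unit ball of $C(X)$. By the open mapping theorem and successive approximation, $A\in\mathcal B$ if and only if the following holds for some integer $C$: each $f$ in this subset lies at distance less than $1/2$ from a sum $\sum_jg_j\circ(A\Phi)_j$ with continuous $g_j$ bounded by $C$. For fixed $f$ and $C$ this is an open condition on $A$. Hence $\mathcal B$ is Borel.

Choose finitely many elements of $G$ whose $j$-th rows span for each $j$, and write each of them as a product of exponentials. By polynomial interpolation, some curve $c(t)=\prod_i\exp(p_i(t)Y_i)$ in $G$, with polynomials $p_i$, passes through all of them. This curve is mixing. By Theorem~\ref{t:main} applied to $A\Phi$, the set $\{t:c(t)A\in\mathcal B\}$ is null for every $A\in G$. Fubini's theorem and the left invariance of Haar measure show that $\mathcal B$ is null.
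\end{proof}

\section{Proof of Theorem~\ref{t:dense}}\label{s:p2}

The measures $\varphi_k\nu$ above cancel only approximately, so they say nothing about approximation with arbitrarily large outer functions. Exact cancellation comes from looking at pairs of neurons. The closed range argument in the next lemma is familiar from additive regression \cite{BF}.

\begin{lemma}\label{l:exact}
Let $m\geq2$, let $q\colon X\to\R^m$ be continuous, and let $\nu\neq0$ be a finite positive measure on $X$. Suppose that $(q_i,q_j)_*\nu$ is absolutely continuous on $\R^2$ for all $i\neq j$. Then there is a signed measure $\mu\neq0$ on $X$ with $(q_j)_*\mu=0$ for all $j$. In particular, $S(q)$ is not dense in $C(X)$.
\end{lemma}

\begin{proof}
First we restrict $\nu$ to a set where the densities are under control. Let $Y_0$ be the set of $x$ such that, for all $i\neq j$, the density of $(q_i,q_j)_*\nu$ at $(q_i(x),q_j(x))$ is at most $C$. For large $C$ we have $\nu(Y_0)>0$. After restriction to any subset of $Y_0$, all these joint densities are at most $C$.

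For a Borel set $Y$, let $\rho_j^Y$ be the density of $(q_j)_*(\nu|_Y)$. Suppose that all $q_j$ take values in an interval of length $\ell$, and choose $c>0$ with $mc\ell<\nu(Y_0)$. Let $j=j(k)$ run cyclically through $1,\dots,m$, and put
\[
 Z_k=\{0<\rho_j^{Y_k}<c\},\qquad Y_{k+1}=Y_k\setminus q_j^{-1}(Z_k).
\]
Step $k$ removes mass at most $c\abs{Z_k}$. The sets $Z_k$ belonging to the same $j$ are disjoint up to null sets. So the total loss is at most $mc\ell$, and $Y=\bigcap_kY_k$ has positive measure. The densities $\rho_j^{Y_k}$ decrease almost everywhere to $\rho_j^Y$, and after each step with index $j$ they take values in $\{0\}\cup[c,\infty)$. Hence so does $\rho_j^Y$. Replace $\nu$ by $\nu|_Y$.

Let $E_j\subset L^2(\nu)$ be the closed subspace of functions of $q_j$, and let $P_j$ be the orthogonal projection onto it, that is, conditional expectation given $q_j$. Consider the addition map
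\[
 V\colon E_1\oplus\dots\oplus E_m\to L^2(\nu).
\]
For $i\neq j$, the operator $P_i\colon E_j\to E_i$ has a kernel bounded by $C/c^2$ with respect to the two marginal measures. So it is Hilbert--Schmidt. Thus $V^*V$ is the identity plus a compact operator, and $V$ has closed range.

Now we show that $V$ is not onto. Partition $X$ into the preimages $Q$ under $q$ of the cubes of a grid of side $\delta$. Let $\varphi=\sum_Q\pm\mathbf 1_Q$ with independent random signs. Given $q_j$, any other coordinate has conditional density at most $C/c$. Hence $0\leq P_j\mathbf 1_Q\leq C\delta/c$, and
\[
 \mathbb E\norm{V^*\varphi}^2=\sum_j\sum_Q\norm{P_j\mathbf 1_Q}_2^2\leq\frac{mC\delta}c\norm\nu,
 \qquad\text{while}\quad\norm\varphi_2^2=\norm\nu .
\]
Letting $\delta\to0$, we see that $V^*$ is not bounded below, so $V$ is not onto.

Since the range of $V$ is closed, some nonzero $\varphi_0\in L^2(\nu)$ is orthogonal to it. Take $\mu=\varphi_0\nu$.
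\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dense}]
If $\Phi$ is not injective, the claim is clear. Otherwise identify $X$ with $\Phi(X)\subset\R^m$. Then $m\geq3$, and $X$ carries a nonzero $3$-Frostman measure $\nu$.

(a) Fix $i\neq j$. If $z$ corresponds to the polynomial $P$, put
\[
 H(t,z)=\bigl((1-i\partial)^{-1}(1-j\partial)^{-1}P\bigr)(t).
\]
The map $z\mapsto H(\cdot,z)$ is an isomorphism onto the polynomials of degree less than $m$, so $H$ is nondegenerate everywhere. By \eqref{eq:U},
\[
 (U_tz)_i=H-j\,\partial_tH,\qquad(U_tz)_j=H-i\,\partial_tH .
\]
So this pair of coordinates is an invertible linear function of $(H,\partial_tH)$. This is the property for which $U_t$ was chosen.

Take any $t_0$ and a point $z_0$ in the support of $\nu$. Choose $T_0$ and $B$ that serve all pairs $i\neq j$, and restrict $\nu$ to $\frac12B$. Apply Lemma~\ref{l:smooth} with $\kappa=2$, $\alpha=3$, $s=1$ and Lebesgue measure $\sigma$. For almost every $t\in T_0$, all pairs of coordinates of $U_t$ send the restricted measure to absolutely continuous ones. Lemma~\ref{l:exact} applies, and countably many intervals $T_0$ cover $\R$.

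(b) The energy $\iint\abs{z-z'}^{-2}\,d\nu\,d\nu$ is finite. By the Marstrand--Mattila theorem \cite[Theorem~9.7]{Mattila}, this implies that the orthogonal projection of $\nu$ to almost every $2$-plane is absolutely continuous. In either group, for almost every $A$ all the planes spanned by two rows of $A$ are of this kind. Lemma~\ref{l:exact} applies again.
\end{proof}

\section{Proof of Theorem~\ref{t:twist}}\label{s:p3}

We use Hurewicz's theorem \cite[Chapter~VI]{HW}: a continuous real function on a compact metric space of dimension $k$ has a level set of dimension at least $k-1$.

\begin{lemma}\label{l:slice}
Let $\Phi$ have the form \eqref{eq:sum}, and suppose that $\Phi_k$ is not constant. If $n\geq4$, then $S(\tau^k\circ\Phi)\neq C(I^n)$. If $n\geq5$, then $S(\tau^k\circ\Phi)$ is not dense.
\end{lemma}

\begin{proof}
For $z\in\R^m$, let $\bar z\in\R^{m-1}$ be the vector of coordinates other than $z_k$. After renumbering the inputs, we may assume that $\phi^n_k$ is not constant. Put
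\[
 W(x')=\phi^1(x_1)+\dots+\phi^{n-1}(x_{n-1}),\qquad x'\in I^{n-1}.
\]
Some level set $X=\{x':W_k(x')=a\}$ has dimension at least $n-2$.

The set $a+\phi^n_k(I)$ is a nondegenerate interval. For each $t$ in it, choose $x_n$ with $a+\phi^n_k(x_n)=t$. On $X\times\{x_n\}$, the $k$-th coordinate of $\tau^k\circ\Phi$ is the constant $t$, and the other coordinates are
\[
 U_t\overline W(x')+U_t\overline{\phi^n}(x_n).
\]
The second term does not depend on $x'$. Constants can be absorbed into the outer functions, so restriction to $X\times\{x_n\}$ maps $S(\tau^k\circ\Phi)$ into $S(U_t\overline W|_X)$. By Tietze's theorem it maps $C(I^n)$ onto $C(X)$.

The space $X$ and the map $\overline W|_X$ do not depend on $t$. So if $S(\tau^k\circ\Phi)=C(I^n)$, then $S(U_t\overline W|_X)=C(X)$ for a whole interval of $t$. For $n\geq4$ this contradicts Theorem~\ref{t:main}. In the same way, density contradicts Theorem~\ref{t:dense}(a) for $n\geq5$.
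\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:twist}]
Part (b) is clear for constant $\Phi$, and follows from Lemma~\ref{l:slice} otherwise. The lemma also gives (a), unless $\Phi_1$ is constant. In that case $\tau^1\circ\Phi$ has at most $2n$ nonconstant coordinates. By Sternfeld's theorem \cite{Sternfeld}, a compact metric space of dimension $n\geq2$ has no basic map to $\R^{2n}$.
\end{proof}

The proof is unchanged if $U_{z_k}$ is replaced by $U_{\varepsilon z_k}$ with any $\varepsilon\neq0$. So the twists may be taken arbitrarily $C^\infty$-close to the identity on compact sets.

\section{Related work and positioning}\label{s:relate}

The classical limitations of KA concern the smoothness or the number of the inner functions:
\begin{itemize}
\item Vitushkin and Henkin \cite{VH} showed that fixed continuously differentiable inner functions cannot work, while Fridman \cite{Fridman} showed that Lipschitz ones can;
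\item Sternfeld \cite{Sternfeld} showed that $2n+1$ neurons are necessary. Testing a superposition against measures with small images, as we do, is the standard duality of that theory; see \cite{Sternfeld2}.
\end{itemize}
Theorems~\ref{t:main} and~\ref{t:dense} assume neither smoothness of the inner map nor a bound on the width.

The work following \cite{DF} has treated translations of the hidden layer \cite{Dz1,Dz3} and discontinuous targets \cite{Dz2}. Translations do not mix the neurons. We know of no earlier result on the stability of KA under a continuous group that does.

On the side of projections, Gan, Guo and Wang \cite{GGW} found the dimension of typical projections along a nondegenerate curve, and Jeon and Oh \cite{JO} proved positivity of measure. Chen, Guo and Yang \cite{CGY} proved local smoothing for nonlinear families of curves. Lemmas~\ref{l:lp} and~\ref{l:smooth} are variants of these results. Our contribution is their consequences for superpositions, including the exact cancellation of \S\ref{s:p2} and the single adversary of \S\ref{s:p3}.

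Our methods leave the following open.

\begin{question}
Does Theorem~\ref{t:twist} hold for $n=2,3$? Does Theorem~\ref{t:dense} hold for $X=I^2$?
\end{question}

\begin{question}
For a mixing family and $X=I^n$ with $n\geq2$, does the set of $t$ for which $h_t\circ\Phi$ is basic always have Hausdorff dimension zero?
\end{question}

\section{Conclusions}\label{s:concl}

The stability found in \cite{DF} and the instability found here differ as category differs from measure.

To see this, take $m=2n+1$ and the rotations $R_t$. Fix a dense sequence $f_1,f_2,\dots$ in the unit sphere of $C(I^n)$. Lemma~3.1 of \cite{DF} and Kahane's category argument \cite{Kahane} give a map $\Phi$ of the form \eqref{eq:sum} and a number $\rho<1$ with the following property. For each rational $t$, each $f_i$ is approximated through $R_t\Phi$ with error less than $\rho$, by a continuous outer function bounded by $1$. For fixed $i$ this property holds on an open set of $t$. Intersecting over $i$ and iterating the approximation, we find that $R_t\Phi$ is basic for a residual set of $t$.

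By Theorem~\ref{t:main}, this residual set has measure zero. So the exceptional set in that theorem cannot be made countable, and no construction can enlarge it to a set of positive measure. The limit that \cite{DF} could not take does not exist.

For the debate about NNs, the consequence is that a fixed first layer owes its universality to an exact alignment with the neurons that read it. Small random cross-talk between those neurons destroys universality with probability one. Retraining the outer functions does not restore it, and neither does extra width.

\begin{thebibliography}{99}

\bibitem{Arnold} V.~I.~Arnold, \emph{On functions of three variables}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 679--681.

\bibitem{Kolmogorov} A.~N.~Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 953--956.

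\bibitem{HN} R.~Hecht-Nielsen, \emph{Kolmogorov's mapping neural network existence theorem}, Proc. IEEE Int. Conf. on Neural Networks, 1987.

\bibitem{GP} F.~Girosi and T.~Poggio, \emph{Representation properties of networks: Kolmogorov's theorem is irrelevant}, Neural Comput. \textbf{1} (1989), 465--469.

\bibitem{Kurkova} V.~K\r{u}rkov\'a, \emph{Kolmogorov's theorem is relevant}, Neural Comput. \textbf{3} (1991), 617--622.

\bibitem{KAN} Z.~Liu et al., \emph{KAN: Kolmogorov--Arnold networks}, arXiv:2404.19756.

\bibitem{DF} S.~V.~Dzhenzher and M.~H.~Freedman, \emph{Kolmogorov--Arnold stability}, Adv. Theor. Math. Phys. \textbf{29} (2025), 2285--2303.

\bibitem{GGW} S.~Gan, S.~Guo and H.~Wang, \emph{A restricted projection problem for fractal sets in $\R^n$}, arXiv:2211.09508.

\bibitem{CGY} M.~Chen, S.~Guo and T.~Yang, \emph{A multi-parameter cinematic curvature}, arXiv:2306.01606.

\bibitem{JO} S.~Jeon and C.~Oh, \emph{Positive measure for restricted projections along smooth non-degenerate curves}, arXiv:2608.21822.

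\bibitem{PS} M.~Pramanik and A.~Seeger, \emph{$L^p$ regularity of averages over curves and bounds for associated maximal operators}, Amer. J. Math. \textbf{129} (2007), 61--103.

\bibitem{BDG} J.~Bourgain, C.~Demeter and L.~Guth, \emph{Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three}, Ann. of Math. \textbf{184} (2016), 633--682.

\bibitem{HW} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{BF} L.~Breiman and J.~H.~Friedman, \emph{Estimating optimal transformations for multiple regression and correlation}, J. Amer. Statist. Assoc. \textbf{80} (1985), 580--598.

\bibitem{Sternfeld} Y.~Sternfeld, \emph{Dimension, superposition of functions and separation of points, in compact metric spaces}, Israel J. Math. \textbf{50} (1985), 13--53.

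\bibitem{VH} A.~G.~Vitushkin and G.~M.~Henkin, \emph{Linear superpositions of functions}, Russian Math. Surveys \textbf{22}:1 (1967), 77--125.

\bibitem{Fridman} B.~L.~Fridman, \emph{An improvement in the smoothness of the functions in A.~N.~Kolmogorov's theorem on superpositions}, Dokl. Akad. Nauk SSSR \textbf{177} (1967), 1019--1022.

\bibitem{Sternfeld2} Y.~Sternfeld, \emph{Hilbert's 13th problem and dimension}, Lecture Notes in Math. \textbf{1376}, Springer, 1989, 1--49.

\bibitem{Dz1} S.~V.~Dzhenzher, \emph{Kolmogorov--Arnold against bounded translations}, arXiv:2608.30710.

\bibitem{Dz3} S.~V.~Dzhenzher, \emph{Kolmogorov--Arnold stability under random translations}, arXiv:2612.34238.

\bibitem{Dz2} S.~V.~Dzhenzher, \emph{Kolmogorov--Arnold stability for discontinuous functions}, arXiv:2609.07240.

\bibitem{Kahane} J.-P.~Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory \textbf{13} (1975), 229--234.

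\end{thebibliography}

\end{document}
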